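\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,mathtools,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{standassumption}{Standing Assumption}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\mc}{\mathcal}
\newcommand{\eps}{\varepsilon}
\newcommand{\A}{\mathsf{A}}
\newcommand{\KL}{\operatorname{KL}}
\DeclarePairedDelimiter{\inner}{\langle}{\rangle}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}

\title{\LARGE\bf Agent-wise communication complexity of distributed generalized Nash equilibrium seeking in monotone games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how often $N$ agents must communicate to reach a generalized Nash equilibrium that is $\eps$-accurate for every agent and every shared constraint. The game is monotone and $1$-Lipschitz, with action sets in unit balls and $m$ normalized, feasible, separable convex coupling constraints. We give a distributed algorithm that uses $O(\eps^{-1}\log S)$ pseudo-gradient evaluations and $O(\eps^{-1}\log^2S)$ network summations, where $S$ bounds $N$, $m$, $1/\eps$ and the magnitude of the data. For affine cocoercive games of bounded degree, $O(\eps^{-1/2}\log S)$ evaluations suffice. For small $\eps$ and $N\geq\eps^{-2}$, every distributed algorithm needs, in the worst case, $\Omega(\eps^{-1}\log N)$ and $\Omega(\eps^{-1/2}\log N)$ rounds in these two classes. In contrast, with a fixed common step size, the forward-backward and forward-backward-(half)-forward algorithms can need $\Omega(N^{1/4})$ rounds to reach constant accuracy.
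\end{abstract}

\section{Introduction}

A generalized Nash equilibrium problem models selfish agents whose costs are coupled and who draw on shared resources \cite{FK}. In a large network, a generalized Nash equilibrium (GNE) has to be computed by the agents themselves, and a main cost of doing so is the number of times they communicate.

Distributed algorithms usually seek a variational GNE (v-GNE) by operator splitting. The forward-backward (FB) algorithm of \cite{YP} covers strongly monotone games. Franci, Staudigl and Grammatico \cite{FSG} proposed two alternatives, based on the forward-backward-forward (FBF) splitting \cite{Tseng} and the forward-backward-half-forward (FBHF) splitting \cite{BD}. FBHF evaluates the pseudo-gradient once per iteration and relies on cocoercivity. FBF evaluates it twice and needs only monotonicity. The second evaluation can be avoided by reflection \cite{MT}, but the question behind this comparison remains: how much communication does a monotone game need in total, and how much of it does cocoercivity save?

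The complexity bounds we know of use the Euclidean geometry of the stacked decision vector. Anchored methods reduce the Euclidean residual at rate $O(1/k)$ \cite{Lieder,CZ}. For $N$ agents with action sets of unit size, this makes every agent $\eps$-optimal after $O(\sqrt N/\eps)$ rounds. The bounds for games with shared constraints in \cite{JLZ}, and the communication bounds in \cite{LRS}, also grow polynomially with the size of the joint action set. For nonlinear shared constraints, the recent Tikhonov scheme of \cite{TH} converges asymptotically.

In this paper we measure accuracy agent by agent and constraint by constraint, and show that the dependence on $N$ can be made polylogarithmic. We consider Lipschitz monotone games with bounded action sets and separable convex constraints, normalized as in Section~\ref{sec:setup}. Let $S$ bound the numbers of agents and constraints, $1/\eps$ and the magnitude of the data.
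\begin{itemize}
\item An $\eps$-v-GNE can be computed with $O(\eps^{-1}\log S)$ pseudo-gradient evaluations and $O(\eps^{-1}\log^2S)$ network summations (Theorem~\ref{th:main}). Neither Slater's condition nor a bound on the multipliers is needed.
\item If the pseudo-gradient is affine and cocoercive, and the interference graph has bounded degree, then $O(\eps^{-1/2}\log S)$ evaluations suffice (Theorem~\ref{th:coco}). The game need not have a potential.
\item For $\eps\leq1/64$ and $N\geq\eps^{-2}$, every distributed algorithm needs $\Omega(\eps^{-1}\log N)$ rounds on some affine monotone game, and $\Omega(\eps^{-1/2}\log N)$ rounds on some affine cocoercive game (Theorem~\ref{th:lower}).
\item With a fixed common step size, FB, FBF, FBHF and the Halpern iteration need $\Omega(N^{1/4})$ rounds to reach constant accuracy on some games of bounded degree (Theorem~\ref{th:slow}).
\end{itemize}

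Take $\eps$ and $N$ in the above range, and $S$ polynomial in $N$. For affine games of bounded degree without coupling constraints, the worst-case number of rounds is then determined up to constants. Giving up cocoercivity costs a factor $\Theta(\eps^{-1/2})$. With coupling constraints among neighbours, our total number of rounds for monotone games is within one logarithm of the lower bound.

Without coupling constraints, Theorem~\ref{th:main} follows easily from Tikhonov regularization. The difficulty lies in the multipliers, which may be of order $N$ or may not exist, so a quadratic dual regularization gives no such bound. We use instead the area-convex regularizer of Sherman \cite{Sherman}, in the form of \cite{JST}. For bilinear box-simplex games, linear convergence with this regularizer is shown in \cite{JJST}, and an auxiliary entropic sequence is used in \cite{JT} to avoid solving subproblems accurately. We combine these ideas with reflection \cite{MT} and gradient sliding \cite{Lan}. The link is a dissipation inequality for an explicit price update on the whole orthant (Proposition~\ref{pr:diss}). Theorem~\ref{th:lower} applies the standard indistinguishability \cite{KMW} and resisting oracle \cite{NY} arguments to games that amplify a signal along a tree.

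\paragraph*{Notation}
We write $\inner{\cdot,\cdot}$ and $\norm{\cdot}$ for the Euclidean inner product and norm, and $\norm{x}_P^2=\inner{Px,x}$. Exponentials and inequalities of vectors are taken entrywise. For positive vectors, $\KL(a,b)=\sum_j(a_j\ln(a_j/b_j)-a_j+b_j)$. The letter $C$ denotes absolute constants, which may change from line to line.

\section{Mathematical Setup: The Monotone Game and Agent-wise Approximate Equilibria}
\label{sec:setup}

Agent $i\in\{1,\dots,N\}$ chooses $x_i\in\RR^{n_i}$ and has the cost $J_i(x)=f_i(x_i,x_{-i})+g_i(x_i)$. We set $g(x)=\sum_ig_i(x_i)$, $F_i=\nabla_{x_i}f_i$ and $F=\operatorname{col}(F_1,\dots,F_N)$. The \emph{interference graph} joins two agents if the cost of one depends on the action of the other.

\begin{standassumption}[Local costs]
Each $g_i$ is lower semicontinuous and convex, and its domain $\Omega_i$ is a nonempty closed subset of the unit ball. Each $f_i(\cdot,x_{-i})$ is convex and continuously differentiable.
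\end{standassumption}

\begin{standassumption}[Monotonicity]
$F$ is monotone and $1$-Lipschitz on $\Omega=\prod_i\Omega_i$.
\end{standassumption}

The coupling constraints are
\[
\textstyle\sum_i\alpha_{ji}h_{ji}(x_i)\leq b_j,\qquad j=1,\dots,m.
\]
For an array $s\in\RR^{m\times N}$, let $[\A s]_j=\sum_i\alpha_{ji}s_{ji}$. With $h(x)=(h_{ji}(x_i))_{j,i}$, the feasible set is $\mc X=\{x\in\Omega\mid\A h(x)\leq b\}$.

\begin{standassumption}[Coupling constraints]
The set $\mc X$ is nonempty, $\alpha_{ji}\geq0$ and $\sum_i\alpha_{ji}\leq1$. Each $h_{ji}:\Omega_i\to[-\frac13,\frac13]$ is convex, and $\norm{\A h(x)-b}_\infty\leq1$ on $\Omega$.
\end{standassumption}

\begin{standassumption}[Magnitude of the data]
For some $\Gamma\geq1$, on $\Omega$ we have $\norm{F_i}\leq\Gamma$ and $\sup g_i-\inf g_i\leq\Gamma$, and each $h_{ji}$ is $\Gamma$-Lipschitz.
\end{standassumption}

The numerical bounds fix the units of $\eps$. For an affine constraint $\sum_ia_{ji}^\top x_i\leq b_j'$, divide by $3\sum_i\norm{a_{ji}}$ and take $h_{ji}(x_i)=a_{ji}^\top x_i/(3\norm{a_{ji}})$ when $a_{ji}\neq0$. The bound on $\A h(x)-b$ is automatic once the constraints that hold on all of $\Omega$ are removed.

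\begin{definition}[$\eps$-v-GNE]
Let $\eps\in(0,1]$. A point $x\in\Omega$, with multipliers $\lambda\in\RR^m_{\geq0}$ and local multipliers $\pi\in\RR^{m\times N}$, is an $\eps$-v-GNE if, for all $i$ and $j$:
\begin{itemize}
\item[(a)] $x_i$ minimizes $J_i(\cdot,x_{-i})+\sum_j\alpha_{ji}\pi_{ji}h_{ji}$ over $\Omega_i$ up to an additive error $\eps$;
\item[(b)] $|\pi_{ji}-\lambda_j|\leq\eps\lambda_j$;
\item[(c)] $[\A h(x)-b]_j\leq\eps$, and $[\A h(x)-b]_j\geq-\eps$ if $\lambda_j>0$.
\end{itemize}
\end{definition}

For $\eps=0$ these are the Karush--Kuhn--Tucker conditions of a v-GNE. For $m=0$ they define the usual $\eps$-Nash equilibrium. In general, replace $b_j$ by $[\A h(x)]_j$ for each constraint that is violated or has $\lambda_j>0$. This moves each $b_j$ by at most $\eps$. In the resulting game $x$ is feasible, and no agent gains more than $\eps$ by a feasible unilateral deviation.

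\section{Distributed Generalized Nash Equilibrium Seeking via Multiplicative Prices}

For an array $s$, define $q(s),c(s)\in\RR^m$ by
\[
\textstyle q_j(s)=\frac12\sum_i\alpha_{ji}s_{ji}^2,\qquad c(s)=\A s-b-q(s).
\]
As in \cite{FSG}, there are two kinds of communication. An \emph{action exchange} is one round on the interference graph and yields one evaluation of $F$. A \emph{price exchange} is a network summation, after which the agents know $\A s-b$ and $q(s)$. Agent $i$ needs only the entries $j$ with $\alpha_{ji}>0$. Hence a price exchange takes one round if agents that share a constraint are neighbours. On an arbitrary connected communication graph, it takes at most twice the diameter, using a fixed shortest-path spanning tree.

\subsection{The algorithm}

Fix $S\geq\max\{10,N,m,\Gamma,1/\eps\}$. Algorithm~\ref{alg} has two design parameters, a symmetric matrix $P=\operatorname{diag}(P_1,\dots,P_N)$ and a number $\bar\mu$.

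\begin{assumption}\label{as:P}
It holds that $\bar\mu\in[\eps,1]$, $S^{-1}I\preceq P\preceq SI$, and $\norm{F(x)-F(y)}_{P^{-1}}\leq\norm{x-y}_P$ on $\Omega$.
\end{assumption}

The other parameters are
\begin{gather*}
\kappa=16,\quad\nu=S^{-3},\quad\omega=\tfrac{\eps}{400\ln S},\quad\varrho=1-\omega,\\
M=\lfloor\tfrac{\bar\mu}{4\omega}\rfloor,\quad\sigma=\varrho^M,\quad\mu=4(1-\sigma),\\
\textstyle W=\sum_{l=0}^{M-1}\varrho^l,\quad T=\lceil C_0\bar\mu^{-1}\ln S\rceil,\quad K=TM,
\end{gather*}
where $C_0$ is a sufficiently large absolute constant. We have $M\geq3$ and $\bar\mu/8\leq M\omega\leq\bar\mu/4$, so
\begin{equation}\label{eq:sigma}
\tfrac34\leq\sigma\leq e^{-\bar\mu/8},\quad0<\mu\leq\bar\mu,\quad K=O(\eps^{-1}\ln^2S).
\end{equation}
At step $k$, agent $i$ is charged for its use $u$ of resource $j$ according to the tariff
\[
\psi_{ji}^k(u)=(\lambda_j^k-\varrho\lambda_j^{k-1}s_{ji}^k)\,u+\tfrac12\lambda_j^ku^2.
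\]
The quadratic term slows an agent down in proportion to the prices it faces. This lets the prices change by a constant factor per step, whatever their size.

\begin{algorithm}
\caption{Distributed Reflection with Multiplicative Prices}\label{alg}
Initialization: $x_i^0\in\Omega_i$, $y_i^{-1}=y_i^0=x_i^0$, $\theta^0=0$, $\lambda^{-1}=\nu\mathbf 1$, and a price exchange for $s^0=h(x^0)$.\\
Iteration $t=0,\dots,T-1$: Agent $i$\\
(1) Takes part in an action exchange for $y^t$, then sets
\[
v_i^t=F_i(y^t)+\sigma\big(F_i(y^t)-F_i(y^{t-1})\big).
\]
(2) For $k=tM,\dots,(t+1)M-1$, updates
\begin{align*}
\lambda^k&=\nu\exp\big((\varrho\theta^k+c(s^k))/\kappa\big),\\
x_i^{k+1}&=\operatorname*{argmin}_{x_i\in\Omega_i}\Big\{g_i(x_i)+\inner{v_i^t,x_i}+2\norm{x_i-\sigma y_i^t}_{P_i}^2\\
&\hspace{2.4cm}+\textstyle\sum_j\alpha_{ji}\psi_{ji}^k(h_{ji}(x_i))\Big\},
\end{align*}
takes part in a price exchange for $s^{k+1}=h(x^{k+1})$, and sets
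\[
\theta^{k+1}=\varrho\theta^k+\A s^{k+1}-b.
\]
(3) Sets $y_i^{t+1}=W^{-1}\sum_{l=1}^M\varrho^{M-l}x_i^{tM+l}$.\\
Output: $\bar x=x^K$; $\bar\lambda_j=\lambda_j^{K-1}$ if $[\A s^K-b]_j\geq-\eps$, and $\bar\lambda_j=0$ otherwise; $\bar\pi_{ji}=\bar\lambda_j(1+\omega s_{ji}^K)$.
\end{algorithm}

The minimization in step (2) is local and strongly convex (Lemma~\ref{le:ratio}). For affine constraints it is a proximal step for $g_i$ in a weighted norm. Our upper bounds follow from the next estimate, which is proved in the Appendix.

\begin{lemma}\label{le:main}
Let Assumption~\ref{as:P} hold. The output of Algorithm~\ref{alg} satisfies (b) and (c). For all $i$ and $x_i\in\Omega_i$,
\begin{multline}\label{eq:agent}
\inner{F_i(\bar x),\bar x_i-x_i}+g_i(\bar x_i)-g_i(x_i)\\
+\textstyle\sum_j\alpha_{ji}\bar\pi_{ji}\big(h_{ji}(\bar x_i)-h_{ji}(x_i)\big)\\
\leq\mu\inner{P_i\bar x_i,x_i-\bar x_i}+\tfrac\eps2.
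\end{multline}
For all $x\in\mc X$,
\begin{equation}\label{eq:gap}
\inner{F(\bar x),\bar x-x}+g(\bar x)-g(x)\leq\tfrac\mu4\norm{x}_P^2+\tfrac\eps2.
\end{equation}
\end{lemma}

\subsection{Monotone games}

\begin{theorem}\label{th:main}
With $P=I$ and $\bar\mu=\eps$, Algorithm~\ref{alg} returns an $\eps$-v-GNE after $O(\eps^{-1}\ln S)$ action exchanges and $O(\eps^{-1}\ln^2S)$ price exchanges. Moreover, the left side of \eqref{eq:gap} is at most $N\eps$ for all $x\in\mc X$.
\end{theorem}
\begin{proof}
Assumption~\ref{as:P} holds. The right side of \eqref{eq:agent} is at most $\mu/4+\eps/2\leq\eps$, so (a) follows from the convexity of $f_i(\cdot,\bar x_{-i})$. There are $T$ action exchanges and $K+1$ price exchanges. The last claim follows from $\norm{x}^2\leq N$.
\end{proof}

By the last claim, every cluster point of the outputs as $\eps\to0$ solves the variational inequality of the game on $\mc X$. If $m=0$, no price exchange is needed. On networks such as grids, the dependence on $N$ disappears entirely.

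\begin{corollary}
Join two agents if they interfere or share a constraint, and let them communicate on this graph. Suppose that each agent appears in at most $a$ constraints, and that each ball of radius $r\geq1$ contains at most $ar^d$ agents. Then an $\eps$-v-GNE can be computed in $O(\eps^{-1}\ln^2(2\Gamma/\eps))$ rounds, with a constant that depends only on $a$ and $d$.
\end{corollary}
\begin{proof}
The algorithm of Theorem~\ref{th:main} takes $R=O(\eps^{-1}\ln^2S)$ rounds. Run it with $S=(2\Gamma/\eps)^{O(1)}$ large enough that $S\geq\max\{10,\Gamma,1/\eps,a^2(R+2)^d\}$, even if $S<N$.

Fix $i$. Freeze the agents at distance more than $R+2$ from $i$ at their components in some point of $\mc X$, and delete the constraints that involve only frozen agents. The remaining game satisfies the standing assumptions and has at most $S$ agents and $S$ constraints, so Theorem~\ref{th:main} applies to it. Agent $i$ and its neighbours have the same outputs in both games. Thus (a)--(c) hold for $i$ and its constraints in the original game.
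\end{proof}

\subsection{Affine cocoercive games}

\begin{assumption}[Cocoercivity]\label{as:coco}
$F(x)=Gx+F(0)$ with $\inner{Gx,x}\geq\norm{Gx}^2$ for all $x$, and the interference graph has maximum degree $\Delta$.
\end{assumption}

The block $H_i=G_{ii}$ is the Hessian of $f_i$ in $x_i$, so agent $i$ knows it. Cocoercivity forces a strongly coupled agent to have a curved cost, and such an agent tolerates more regularization.

\begin{theorem}\label{th:coco}
Let Assumption~\ref{as:coco} hold. With suitable $P$ and $\bar\mu$, Algorithm~\ref{alg} returns an $\eps$-v-GNE after $O(\sqrt{(\Delta+1)/\eps}\,\ln S)$ action exchanges and $O(\eps^{-1}\ln^2S)$ price exchanges.
\end{theorem}
\begin{proof}
Take
\[
P_i=\big((\Delta+1)(H_i+\eps I)\big)^{1/2},\quad\bar\mu=\tfrac15\sqrt{\eps/(\Delta+1)}.
\]
If $\bar\mu<\eps$, Theorem~\ref{th:main} already gives the claim, so let $\bar\mu\geq\eps$. Since $0\preceq H_i\preceq I$, we have $S^{-1}I\preceq P\preceq SI$.

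Let $G_s=(G+G^\top)/2\succeq0$. Then $2x_i^\top[G_s]_{il}x_l\leq\norm{x_i}_{H_i}^2+\norm{x_l}_{H_l}^2$, and summing over the edges gives $G_s\preceq P^2$. Cocoercivity means $\norm{I-2G}\leq1$, which is invariant under transposition. Hence $G^\top G\preceq P^2$ and $GG^\top\preceq P^2$. Now $\norm{P^{-1/2}GP^{-1/2}}^2$ is the spectral radius of $(G^\top P^{-1})(GP^{-1})$, and both factors have norm at most $1$. So Assumption~\ref{as:P} holds.

Put $w=x_i-\bar x_i$, so $\norm{w}\leq2$. Since
\[
f_i(\bar x)-f_i(x_i,\bar x_{-i})=-\inner{F_i(\bar x),w}-\tfrac12\norm{w}_{H_i}^2,
\]
\eqref{eq:agent} bounds the gain in (a) by $\frac\eps2+\mu\norm{P_iw}-\frac12\norm{w}_{H_i}^2$. Finally, $\mu\norm{P_iw}\leq\frac15\sqrt\eps\,(\norm{w}_{H_i}+2\sqrt\eps)$, so the gain is at most $\frac\eps2+\frac\eps{50}+\frac{2\eps}5\leq\eps$.
\end{proof}

\section{Case Study: Games on Trees and Lower Bounds}

In this section $m=0$ and $\Gamma=2$. Unless stated otherwise, each $g_i$ is the indicator function of $[-1,1]$.

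\subsection{Arbitrary algorithms}

In a \emph{distributed algorithm}, each agent initially knows the communication graph and its own cost. In each round it may compute without limit and send arbitrary messages to its neighbours. Shared randomness is allowed.

\begin{theorem}\label{th:lower}
Let $\eps\leq1/64$ and $N\geq\eps^{-2}$.
\begin{itemize}
\item[(i)] There is a tree with $N$ nodes and maximum degree $3$ on which every distributed algorithm that finds an $\eps$-Nash equilibrium of each affine monotone game with probability above $1/2$ needs at least $\log_2N/(128\eps)$ rounds. It suffices to consider games in which only neighbours interfere.
\item[(ii)] The same holds for games that satisfy Assumption~\ref{as:coco}, with $\log_2N/(32\sqrt\eps)$ rounds.
\item[(iii)] A deterministic algorithm that accesses the costs only through $F$, even a centralized one, needs at least $\log_2N/(128\eps)$ evaluations of $F$ on some affine monotone game with $n_i=O(\eps^{-1}\log N)$.
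\end{itemize}
\end{theorem}
\begin{proof}
Set $\ell=\lfloor1/(32\eps)\rfloor$ in (i) and (iii), and $\ell=\lfloor1/(8\sqrt\eps)\rfloor$ in (ii). Let $p=\lfloor\log_2(N/(4\ell))\rfloor\geq\frac12\log_2N$. Then $p\ell$ is at least the claimed bound.

Take a complete binary tree of height $p$ and replace each edge by a path of $\ell$ edges. The result has at most $N/2$ nodes, and its leaves have depth $p\ell$. If node $v$ has $r\geq1$ children, let $[Bx]_v$ be the sum of their values divided by $\sqrt r$. At the leaves let $[Bx]_v=0$. Then $\norm{B}\leq1$. Let $\chi$ be the indicator vector of the leaves.

We define two games, indexed by $\beta=\pm1$. The agents whose cost depends on $\beta$ are called sources. We show that $\beta x_{\rm root}>0$ at every $\eps$-Nash equilibrium. In fewer than $p\ell$ rounds, the distribution of the output $x_{\rm root}$ cannot depend on $\beta$, so this proves (i) and (ii). By symmetry, let $\beta=1$. Unused agents get zero cost and form a path attached to a leaf.

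(i) Place two agents $x_v$ and $y_v$ at each node, with respective costs
\[
\tfrac12x_v([B^\top y]_v-y_v),\qquad\tfrac12y_v(x_v-[Bx]_v-\beta\chi_v).
\]
The linear part of $F$ is skew, with norm at most $1$. Agent $y_v$ interferes with $x_v$ and with the $x$-agents of the children of $v$, so the graph is a tree of maximum degree $3$. At an $\eps$-Nash equilibrium, deviating to $+1$ gains at most $\eps$. Therefore
\begin{align*}
x_v\leq\tfrac12&\ \Rightarrow\ y_v\leq[B^\top y]_v+4\eps,\\
y_v\leq\tfrac12&\ \Rightarrow\ [Bx]_v+\chi_v\leq x_v+4\eps.
\end{align*}
Let $z_v=\max\{x_v,y_v\}$ and suppose $x_{\rm root}\leq0$. Then $z_{\rm root}\leq\frac12$. If $z_v\leq\frac12$ and $v$ has $r$ children, some child $w$ has $x_w\leq z_v/\sqrt r+4\eps$. If this bound is at most $\frac12$, it also holds for $y_w$. Starting at a branching node, we can thus descend $\ell$ edges while keeping $z\leq1/(2\sqrt2)+4\ell\eps<\frac12$. Repeating this, we reach a leaf with $z\leq\frac12$. There the second implication gives $1\leq\frac12+4\eps$, a contradiction.

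(ii) Place one agent at each node, with cost $\frac14(x_v-[Bx]_v-\beta\chi_v)^2$. Then $I-2G=B$, so Assumption~\ref{as:coco} holds. At an $\eps$-Nash equilibrium each agent is within $2\sqrt\eps$ of its best response, so
\[
x_v\geq\min\{1,[Bx]_v+\chi_v\}-2\sqrt\eps.
\]
The leaves have $x_v\geq1-2\sqrt\eps$. By induction, so does each branching node, because its children have values at least $1-2\ell\sqrt\eps\geq\frac34$, and $\frac34\sqrt2>1$. Hence $x_{\rm root}>0$.

(iii) Use the game in (i) with $\beta=1$. Let agent $i$ now choose $X_i$ in the unit ball of $\RR^{p\ell+1}$, and replace its scalar action in all costs by $\inner{u_i,X_i}$, for a unit vector $u_i$. The game remains affine, monotone and $1$-Lipschitz.

Suppose there are $p\ell-1$ queries, and count the output as query $p\ell$. At query $n<p\ell$, fix $u_i$ for the agents at distance $n-1$ from the sources, orthogonal to their components in the first $n$ queries. At the output, fix all remaining $u_i$ in the same way. In the resulting game, at query $n$, the scalar actions at distance at least $n-1$ vanish. The answer therefore involves only vectors already fixed, so the construction is consistent. The output has $x_{\rm root}=0$ and is not an $\eps$-Nash equilibrium.
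\end{proof}

\subsection{Forward-backward (half) forward algorithms}

Let $\Pi$ be the projection onto $\Omega$, and let $\tilde x^k=\Pi(x^k-\gamma F(x^k))$. For $m=0$ and a common step size $\gamma$, the algorithms in \cite{FSG} and the Halpern iteration \cite{Lieder} read
\begin{align*}
\text{FB, FBHF:}\quad x^{k+1}&=\tilde x^k,\\
\text{FBF:}\quad x^{k+1}&=\tilde x^k+\gamma(F(x^k)-F(\tilde x^k)),\\
\text{Halpern:}\quad x^{k+1}&=\tfrac1{k+2}x^0+\tfrac{k+1}{k+2}\tilde x^k.
\end{align*}
Let $w^0,w^1,\dots$ be the successive points at which $F$ is evaluated. They include all iterates $x^k$.

\begin{theorem}\label{th:slow}
Fix one of these algorithms and $\gamma\in(0,2)$, and let $d=\lceil(4/\gamma)^6\rceil$. For every integer $R\geq1$ there are a game and an initial point in $\Omega$ such that, at each of $w^0,\dots,w^R$, some agent gains $1/4$ by deviating. The game has at most $1+2d^3R^4$ agents, maximum degree at most $d+1$, and a $1$-cocoercive pseudo-gradient.
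\end{theorem}
\begin{proof}
We build one game for each $n\leq R$ and take their disjoint union. For $n=0$, take one agent with cost $\frac14(x-1)^2$ that starts at $0$.

For $n\geq1$, we have $1+\lceil3\log_dn\rceil\leq n$, because $d\geq64$. Let $p$ be this number or the next integer, chosen so that $n-p$ is even and nonnegative. Take a complete $d$-ary tree of height $p$, which has at most $2d^3n^3$ nodes. Write $u_+=\max\{u,0\}$. A leaf has cost $\frac14(x_i)_+^2-x_i/(2n)$. Every other agent has cost $\frac14(x_i-\tau_i(x))^2$, where
\[
\textstyle\tau_i(x)=\min\big\{1,\ d^{-1/2}\sum_{l\text{ child of }i}(x_l)_+\big\}.
\]
The components of $x-2F(x)$ are $\min\{x_i,0\}+1/n$ at the leaves and $\tau_i(x)$ elsewhere. By the Cauchy--Schwarz inequality this map is nonexpansive, so $F$ is $1$-cocoercive.

While a leaf is nonpositive, it increases by $\gamma/(2n)$ per iteration, or by $\gamma/(4n)$ for Halpern. Start the leaves at the point of $[-1,0]$ for which they equal $0$ in $w^{n-p}$. In $w^{n-p+1}$ they have a common value $a_0\geq\gamma/(4n)$. Start all other agents at $0$.

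By induction on $l\geq1$, the agents at height $l$ equal $0$ in $w^0,\dots,w^{n-p+l}$. In the next point they have a common value
\[
a_l\geq\tfrac\gamma4\min\{1,\sqrt d\,a_{l-1}\}\geq\min\{\tfrac\gamma4,\ d^{1/3}a_{l-1}\}.
\]
Indeed, suppose an agent has stayed at $0$ and sees its first nonzero gradient $-\tau/2$. It moves to $\gamma\tau/2$ under FB and under either half-step of FBF, and to at least $\gamma\tau/4$ under Halpern.

Since $d^{(p-1)/3}\geq n$, we obtain $a_{p-1}\geq\gamma/4$. So in $w^n$ the root equals $0$ while $\tau_{\rm root}=1$, and it gains $1/4$ by moving to $1$.
\end{proof}

\section{Conclusion}

In bounded monotone games, an equilibrium that is accurate for every agent can be reached with a number of exchanges that is polylogarithmic in the number of agents. The standard splittings with a fixed common step size can need polynomially many. For affine games of bounded degree without coupling constraints, in the range where our bounds match, cocoercivity saves a factor $\Theta(\eps^{-1/2})$. We do not know whether this saving extends to nonlinear cocoercive games, or whether the second logarithm in the number of price exchanges is necessary.

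\section{Appendix}

Throughout, Assumption~\ref{as:P} holds. For arrays we write $\inner{s,s'}_\alpha=\sum_{j,i}\alpha_{ji}s_{ji}s'_{ji}$. A vector $\lambda\in\RR^m$ is identified with the array with entries $\lambda_j$, and products of arrays are entrywise. Thus $\inner{\lambda,s}_\alpha=\inner{\lambda,\A s}$.

\subsection{The local step and the regularized equilibrium}

Let $s,s'$ have entries in $[-\frac13,\frac13]$. On this interval, $u^2/2$ is $\frac13$-Lipschitz and $u-u^2/2$ is $\frac43$-Lipschitz. Also, $(\sum_i\alpha_{ji}|s_{ji}-s'_{ji}|)^2\leq2q_j(s-s')\leq\frac49$. Hence
\begin{equation}\label{eq:cs}
\begin{aligned}
|q_j(s)-q_j(s')|^2&\leq q_j(s-s'),\\
|c_j(s)-c_j(s')|^2&\leq4q_j(s-s')\leq1.
\end{aligned}
\end{equation}
Define the marginal prices
\[
\pi^{k+1}=\lambda^k+\lambda^ks^{k+1}-\varrho\lambda^{k-1}s^k.
\]

\begin{lemma}\label{le:ratio}
For all $k\geq0$, $\frac45\lambda^{k-1}\leq\lambda^k\leq\frac54\lambda^{k-1}$, and the problem in step (2) is strongly convex. For $k$ in iteration $t$ and all $x\in\Omega$,
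\begin{multline}\label{eq:opt}
\inner{v^t+4P(x^{k+1}-\sigma y^t),x-x^{k+1}}+g(x)-g(x^{k+1})\\
+\inner{\pi^{k+1},h(x)-s^{k+1}}_\alpha\geq0.
\end{multline}
\end{lemma}
\begin{proof}
By induction $\norm{\omega\theta^k}_\infty\leq1$, so $\norm{\theta^k-\theta^{k-1}}_\infty\leq2$. With \eqref{eq:cs}, this gives $\kappa|\ln(\lambda_j^k/\lambda_j^{k-1})|\leq3$ for $k\geq1$. For $k=0$ the left side is $|c_j(s^0)|\leq3$. The first claim follows from $e^{3/16}\leq\frac54$.

On $[-\frac13,\frac13]$, the derivative of $\psi_{ji}^k$ is at least $\frac23\lambda_j^k-\frac13\lambda_j^{k-1}>0$. So $\psi_{ji}^k$ is convex and increasing there, and $\psi_{ji}^k\circ h_{ji}$ is convex. To get \eqref{eq:opt}, compare $x^{k+1}$ with $x^{k+1}+\tau(x-x^{k+1})$, use the convexity of $g$ and $h$, and let $\tau\downarrow0$.
\end{proof}

To a point $x^*\in\Omega$ we associate
\begin{gather*}
s^*=h(x^*),\qquad\theta^*=(\A s^*-b)/\omega,\\
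\lambda^*=\nu\exp\big((\theta^*-q(s^*))/\kappa\big),\qquad\pi^*=\lambda^*+\omega\lambda^*s^*.
\end{gather*}

\begin{proposition}\label{pr:reg}
There is $x^*\in\Omega$ such that, for all $x\in\Omega$,
\begin{multline}\label{eq:reg}
\inner{F(x^*)+\mu Px^*,x-x^*}+g(x)-g(x^*)\\
+\inner{\pi^*,h(x)-s^*}_\alpha\geq0.
\end{multline}
It satisfies $\norm{\lambda^*}_1\leq S^7$, $\A s^*-b\leq\frac\eps2\mathbf 1$ and, for all $x\in\mc X$,
\begin{equation}\label{eq:dual}
\inner{\pi^*,h(x)-s^*}_\alpha\leq\omega(\kappa m\nu-\norm{\lambda^*}_1).
\end{equation}
\end{proposition}
\begin{proof}
Map $x^*$ to the minimizer over $x\in\Omega$ of
\[
g(x)+\inner{F(x^*),x}+\tfrac\mu2\norm{x}_P^2+\inner{\pi^*,h(x)}_\alpha.
\]
The array $\pi^*$ is positive and continuous in $x^*$, so this map is continuous by strong convexity. Brouwer's theorem gives a fixed point, which satisfies \eqref{eq:reg}.

Let $x\in\mc X$. Then $\A(h(x)-s^*)\leq-\omega\theta^*\leq-\omega\kappa\ln(\lambda^*/\nu)$, and $s_{ji}^*(h_{ji}(x_i)-s_{ji}^*)\leq1$. So the left side of \eqref{eq:dual} is at most $\omega\sum_j\lambda_j^*(1-\kappa\ln(\lambda_j^*/\nu))$. Now \eqref{eq:dual} follows from $u\ln(u/\nu)\geq u-\nu$.

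Insert \eqref{eq:dual} in \eqref{eq:reg} and use $\inner{Px^*,x-x^*}\leq\frac14\norm{x}_P^2$:
\[
\omega\norm{\lambda^*}_1\leq3N\Gamma+\tfrac14NS+1\leq4S^2.
\]
Thus $\norm{\lambda^*}_1\leq1600S^3\ln S\leq S^7$. Finally,
\[
\omega\theta_j^*=\omega\big(\kappa\ln\tfrac{\lambda_j^*}{\nu}+q_j(s^*)\big)\leq\omega(160\ln S+1)\leq\tfrac\eps2.
\]
\end{proof}

\subsection{Dissipativity of the price update}

For arrays with entries in $[-\frac13,\frac13]$ and positive vectors, let
\begin{multline*}
V(s,\lambda;s',\lambda',\hat\lambda)=\inner{\lambda',q(s-s')}+\inner{\lambda-\lambda',q(s)-q(s')}\\
+\kappa\KL(\lambda,\hat\lambda)+\tfrac\kappa2\KL(\lambda',\hat\lambda).
\end{multline*}

\begin{lemma}\label{le:V}
If $\hat\lambda\leq\frac54\lambda'$, then
\[
V(s,\lambda;s',\lambda',\hat\lambda)\geq\tfrac23\inner{\lambda',q(s-s')}+\tfrac\kappa2\KL(\lambda,\hat\lambda).
\]
\end{lemma}
\begin{proof}
For scalars $a,\hat a>0$ and $|u|\leq1$, maximizing over $a$ gives $(a-\hat a)u-\KL(a,\hat a)\leq\hat a(e^u-1-u)\leq\hat au^2$. Let $\tau=q_j(s)-q_j(s')$ and take $u=\pm2\tau/\kappa$. Then
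\[
|(a-\hat\lambda_j)\tau|\leq\tfrac\kappa2\KL(a,\hat\lambda_j)+\tfrac2\kappa\hat\lambda_j\tau^2.
\]
Apply this with $a=\lambda_j$ and with $a=\lambda_j'$ to bound $|(\lambda_j-\lambda_j')\tau|$. By \eqref{eq:cs}, $\frac4\kappa\hat\lambda_j\tau^2\leq\frac13\lambda_j'q_j(s-s')$. Summing over $j$ proves the claim.
\end{proof}

Let $\hat\lambda^k=\nu\exp((\theta^k-q(s^k))/\kappa)$. The updates give
\begin{equation}\label{eq:hat}
\hat\lambda^{k+1}=\lambda^k\exp\big((c(s^{k+1})-c(s^k))/\kappa\big).
\end{equation}
Together with \eqref{eq:cs} and $\hat\lambda^0\leq\lambda^{-1}$, this shows that $\hat\lambda^k\leq\frac54\lambda^{k-1}$ for all $k\geq0$. So Lemma~\ref{le:V} applies to
\[
V^k=V(\cdot,\cdot;s^k,\lambda^{k-1},\hat\lambda^k),\quad V^*=V(\cdot,\cdot;s^*,\lambda^*,\lambda^*).
\]
In particular, $E^k:=V^k(s^*,\lambda^*)\geq\KL(\lambda^*,\hat\lambda^k)$.

\begin{proposition}\label{pr:diss}
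For all $k\geq0$,
\[
E^{k+1}\leq\varrho E^k+\inner{\pi^{k+1}-\pi^*,s^{k+1}-s^*}_\alpha.
\]
\end{proposition}
\begin{proof}
Let $\Phi(s,\lambda)=\inner{\lambda,q(s)}+\kappa\KL(\lambda,\nu\mathbf 1)$. Up to additive constants,
\begin{align*}
V^k(s,\lambda)&=\Phi(s,\lambda)-\inner{\lambda^{k-1}s^k,s}_\alpha-\inner{\theta^k,\lambda},\\
V^*(s,\lambda)&=\Phi(s,\lambda)-\inner{\lambda^*s^*,s}_\alpha-\inner{\theta^*,\lambda}.
\end{align*}
Since $\varrho+\omega=1$, the function $U=V^{k+1}-\varrho V^k-\omega V^*$ is affine. Its linear part is
\[
-\inner{\pi^{k+1}-\pi^*-(\lambda^k-\lambda^*),s}_\alpha-\inner{\A(s^{k+1}-s^*),\lambda}.
\]
When we compare its values at $(s^*,\lambda^*)$ and $(s^{k+1},\lambda^k)$, the two terms $\inner{\lambda^k-\lambda^*,\A(s^{k+1}-s^*)}$ cancel. As $V^*(s^*,\lambda^*)=0$, we get
\[
E^{k+1}-\varrho E^k=U(s^{k+1},\lambda^k)+\inner{\pi^{k+1}-\pi^*,s^{k+1}-s^*}_\alpha.
\]
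It remains to show that $U(s^{k+1},\lambda^k)\leq0$. Put $Q=\inner{\lambda^{k-1},q(s^{k+1}-s^k)}$. By Lemma~\ref{le:V}, $V^*\geq0$ and $\varrho V^k(s^{k+1},\lambda^k)\geq\frac23\varrho Q\geq\frac12Q$. By \eqref{eq:hat}, \eqref{eq:cs} and Lemma~\ref{le:ratio},
\begin{align*}
V^{k+1}(s^{k+1},\lambda^k)&=\tfrac{3\kappa}2\KL(\lambda^k,\hat\lambda^{k+1})\\
&\leq\tfrac3{2\kappa}\textstyle\sum_j\lambda_j^k|c_j(s^{k+1})-c_j(s^k)|^2\\
&\leq\tfrac{15}{32}Q.
\end{align*}
\end{proof}

\subsection{Convergence of the algorithm}

We write $\zeta$ for any quantity bounded by $S^C\sigma^{T/2}$, where $C$ does not depend on $C_0$.

\begin{proposition}\label{pr:conv}
The points $x^{K-2},x^{K-1},x^K,y^{T-2},y^{T-1}$ are within distance $\zeta$ of $x^*$. Moreover, $\norm{\lambda^k-\lambda^*}_1\leq\zeta$ for $k\in\{K-2,K-1\}$.
\end{proposition}
\begin{proof}
Let $\xi^k=x^k-x^*$, $\eta^t=y^t-x^*$ and $r^t=v^t-F(x^*)-4\sigma P\eta^t$. Add \eqref{eq:opt} at $x=x^*$ to \eqref{eq:reg} at $x=x^{k+1}$, and recall that $\mu=4(1-\sigma)$. With Proposition~\ref{pr:diss}, this gives
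\begin{equation}\label{eq:inner}
E^{k+1}\leq\varrho E^k-\inner{r^t,\xi^{k+1}}-4\norm{\xi^{k+1}}_P^2
\end{equation}
for $k$ in iteration $t$. Sum with the weights of step (3) and use Jensen's inequality:
\[
E^{(t+1)M}\leq\sigma E^{tM}-W\big(\inner{r^t,\eta^{t+1}}+4\norm{\eta^{t+1}}_P^2\big).
\]
Let $D^t=F(y^t)-F(y^{t-1})$ and $\delta_t=\norm{y^t-y^{t-1}}_P$, so that $\norm{D^t}_{P^{-1}}\leq\delta_t$. Since $v^t=F(y^{t+1})-D^{t+1}+\sigma D^t$, monotonicity gives
\begin{multline*}
\inner{v^t-F(x^*),\eta^{t+1}}\geq-\inner{D^{t+1},\eta^{t+1}}\\
+\sigma\inner{D^t,\eta^t}-\tfrac\sigma2(\delta_t^2+\delta_{t+1}^2).
\end{multline*}
By polarization,
\begin{multline*}
4\inner{P(\eta^{t+1}-\sigma\eta^t),\eta^{t+1}}\\
\geq2\norm{\eta^{t+1}}_P^2-2\sigma\norm{\eta^t}_P^2+2\sigma\delta_{t+1}^2.
\end{multline*}
Define
\[
Y^t=2\norm{\eta^t}_P^2-\inner{D^t,\eta^t}+\delta_t^2\geq\tfrac12(\norm{\eta^t}_P^2+\delta_t^2).
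\]
Since $\frac32\sigma\geq1$, the preceding inequalities yield
\[
E^{(t+1)M}+WY^{t+1}\leq\sigma(E^{tM}+WY^t).
\]
We have $\norm{\lambda^*}_1\leq S^7$, $\nu/2\leq\hat\lambda_j^0\leq\nu$ and $1\leq W\leq M\leq S^C$. Hence $E^0+WY^0\leq S^C$, and $E^{tM}+Y^t\leq S^C\sigma^t$. This proves the claim for $y^{T-2}$ and $y^{T-1}$.

Next, $\norm{r^t}_{P^{-1}}^2\leq(5\norm{\eta^t}_P+\delta_t)^2\leq52Y^t$. So \eqref{eq:inner} implies $E^{k+1}+3\norm{\xi^{k+1}}_P^2\leq E^k+13Y^t$. Summing within the last iteration gives
\[
E^k+\norm{\xi^k}^2\leq S^C\sigma^T,\qquad K-M<k\leq K.
\]
This proves the claim for $x^{K-2},x^{K-1},x^K$. Moreover, $\KL(\lambda^*,\hat\lambda^k)\geq\norm{\sqrt{\lambda^*}-\sqrt{\hat\lambda^k}}^2$. With $\norm{\lambda^*}_1\leq S^7$ and the Cauchy--Schwarz inequality, this gives $\norm{\hat\lambda^k-\lambda^*}_1\leq\zeta$ for these $k$. Finally, the $h_{ji}$ are $\Gamma$-Lipschitz, so for $k\in\{K-2,K-1\}$ the exponent in \eqref{eq:hat} has entries of size at most $\min\{1,\zeta\}$. The claim for $\lambda^k$ follows.
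\end{proof}

\emph{Proof of Lemma~\ref{le:main}:} By \eqref{eq:sigma}, $\sigma^{T/2}\leq S^{-C_0/16}$. Choose $C_0$ so that every $\zeta$ below is at most $\eps/10$.

Condition (b) holds because $\omega\leq\eps$. By Proposition~\ref{pr:conv}, $\norm{\A(s^K-s^*)}_\infty\leq\zeta$. Together with Proposition~\ref{pr:reg} and the output rule, this gives (c).

Proposition~\ref{pr:conv} also gives $\sum_{j,i}|\pi_{ji}^K-\pi_{ji}^*|\leq\zeta$ and
\begin{equation}\label{eq:last}
\norm{v^{T-1}+4P(x^K-\sigma y^{T-1})-F(\bar x)-\mu P\bar x}\leq\zeta.
\end{equation}
If $\bar\lambda_j=0$, then $[\A s^*-b]_j\leq-\eps+\zeta\leq0$, so $\lambda_j^*\leq\nu$. Hence, for every $i$,
\[
\textstyle\sum_j|\bar\pi_{ji}-\pi_{ji}^K|\leq2m\nu+\zeta\leq\frac\eps5+\zeta.
\]
Use \eqref{eq:opt} with $k=K-1$, at a point that differs from $\bar x$ only in component $i$. By the last two bounds and $|h_{ji}|\leq\frac13$, we obtain \eqref{eq:agent}.

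Finally, use \eqref{eq:opt} with $k=K-1$ at $x\in\mc X$. By \eqref{eq:last} and \eqref{eq:dual}, the left side of \eqref{eq:gap} is at most
\[
\mu\inner{P\bar x,x-\bar x}+\omega\kappa m\nu+\zeta\leq\tfrac\mu4\norm{x}_P^2+\tfrac\eps2.
\]
\hfill$\blacksquare$

\end{document}
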